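# Separate versus Joint Contribution Bounding in the Attribution Reporting API: Tight Worst-Case Gaps

Claude

*Autonomous unpublished manuscript*

## Abstract

In summary reports of the Attribution Reporting API, each conversion is encoded separately, and a filter drops whatever exceeds the impression's contribution budget. Aksu et al. asked how much utility could be gained if the encoder remembered earlier conversions, or if all conversions of an impression were processed jointly.

We answer this question in the worst case over known data distributions, with the best *joint clipping* mechanism as the benchmark. We fix the privacy parameter, ignore integer rounding, and measure the weighted root mean squared error of $k$ aggregates with fixed weights. The best stateless mechanism loses a factor of $\Theta(\sqrt k)$. Memory reduces the factor to $\Theta(k^{1/4})$ with affine reconstruction, and to $\Theta(\log k)$ with arbitrary reconstruction. For independent impressions the factor is $\Theta(k^{1/3})$ without memory and $\Theta(\log k/\log\log k)$ with it, using an additive bias correction that the benchmark does not apply. All lower bounds allow arbitrary aggregation keys and randomized encodings.

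## 1 Introduction

The Attribution Reporting API (ARA) lets an ad-tech measure conversions under differential privacy (DP). The browser turns each conversion into a histogram contribution and enforces a budget on the total contributed by one impression. An aggregation service then sums the contributions and adds Laplace noise. Aksu et al. [1] formalized this pipeline and showed that tuning its parameters on historical data substantially reduces the error.

Tuning leaves one restriction in place: a conversion is encoded without knowledge of the other conversions of its impression. Consider a bookshop that measures sales by genre. A single click may lead to a long run of paperback purchases and then to the purchase of a rare first edition. A server that sees the whole sequence can spend the budget on the last purchase. The browser may have nothing left by then.

The final paragraph of [1] asks what would be gained by moving the computation off the device, or by letting a contribution depend on earlier ones. We study the following quantitative form of that question: *with the best possible tuning, how closely can an on-device mechanism match the accuracy of off-device clipping?*

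### 1.1 Summary of Contributions

Let $k$ be the number of (query, slice) pairs. The *price* of a class of mechanisms is the worst-case ratio between the error of its best member and the error of the best joint clipping mechanism. Both may be tuned to the data distribution. Section 3 gives the definitions.

**Theorem 1.1.** *Fix $\varepsilon>0$. In the real-valued, fixed-weight model of Section 3, the prices as $k\to\infty$ are as follows.*

| Encoder | Reconstruction | All distributions | Independent impressions |
|---|---|---|---|
| stateless (as in ARA) | affine or arbitrary | $\Theta(k^{1/2})$ | $\Theta(k^{1/3})$ |
| stateful | affine | $\Theta(k^{1/4})$ | $\Theta(\log k/\log\log k)$ |
| stateful | arbitrary | $\Theta(\log k)$ | $\Theta(\log k/\log\log k)$ |

Three aspects of this result deserve mention.

- **A limit on optimization within ARA.** No choice of keys, encoding or post-processing avoids the first row. This covers the algorithms of [1], as well as encoders that exploit the way the filter skips oversized contributions.
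- **A small change to the API recovers most of the loss.** The $O(\log k)$ mechanism needs to read only the amount of budget already spent, which the filter stores anyway. Its guarantee holds on every dataset. The second row shows that its nonlinear reconstruction is necessary.
- **Where the loss arises.** The hard instances slice by conversion features. If slices depend only on impression features, the upper bounds hold with $k$ replaced by the number of queries (Remark 4.4).

Some restriction on the benchmark is needed. Against unrestricted joint mechanisms the ratio is unbounded even for $k=1$ (Proposition 5.5).

### 1.2 Overview of the Rest of the Paper

Section 2 collects facts about estimation under Laplace noise. Section 3 defines the mechanisms and the error. Sections 4 and 5 prove the upper and lower bounds of Theorem 1.1. Related work appears in Section 6 and open questions in Section 7.

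## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $e_j$ for the $j$th basis vector, and $a_+=\max\{a,0\}$. Inequalities between vectors are coordinatewise. Asymptotic notation may hide dependence on $\varepsilon$. We often use that a binomial variable of mean at most $1$ has second moment at most $2$.

Throughout, $\xi$ is a vector of independent Laplace variables of scale $1/\varepsilon$. Comparing densities gives, for every vector $u$ and measurable set $A$,

$$\Pr[\xi+u\in A]\le e^{\varepsilon\|u\|_1}\Pr[\xi\in A]. \tag{1}$$

In particular, the total variation distance between $\xi$ and $\xi+u$ is at most $\varepsilon\|u\|_1$.

In the next two lemmas, the fair bits, the noise $\xi$ and the side information $Z$ are mutually independent. The vectors $u,u_1,\dots,u_n$ are functions of $Z$.

**Lemma 2.1.** *Let $\beta$ be a fair bit. If $\mathbb E\|u\|_1\le 1/(2\varepsilon)$, every estimator of $\beta$ from $(Z,\beta u+\xi)$ has mean squared error at least $1/16$.*

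*Proof.* The laws of the observation for $\beta=0$ and $\beta=1$ are within total variation distance $1/2$. Rounding the estimate therefore gives the wrong bit with probability at least $1/4$. In that case the estimate is off by at least $1/2$. ∎

**Lemma 2.2.** *Let $\beta_1,\dots,\beta_n$ be fair bits and $g\ge1$ an integer. Suppose that, with probability at least $1/2$, at least $g$ indices satisfy $\|u_i\|_1\le 1/(\varepsilon\sqrt g)$. Then every estimator of $\sum_i\beta_i$ from $(Z,\sum_i\beta_iu_i+\xi)$ has mean squared error at least $g/32$.*

*Proof.* Condition on a value of $Z$ for which $g$ such indices exist, and on the bits at all other indices. For the $g$ chosen indices put $\sigma_i=2\beta_i-1$ and $S=\sum_i\sigma_i$.

Let $\mu_i$ be the conditional mean of $\sigma_i$ given the observation and the other signs. By (1), $|\mu_i|\le\tanh(1/(2\sqrt g))\le 1/(2\sqrt g)$. Hence $\psi=\sum_i(\sigma_i-\mu_i)$ has $L^2$ norm at most $\frac32\sqrt g$.

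For any square-integrable estimator $\hat S$, the variable $S-\sigma_i-\hat S$ is orthogonal to $\sigma_i-\mu_i$. Thus

$$\mathbb E[(S-\hat S)\psi]=\sum_i\mathbb E[\sigma_i(\sigma_i-\mu_i)]=\sum_i(1-\mathbb E\mu_i^2)\ge 3g/4 .$$

Cauchy–Schwarz gives $\mathbb E(S-\hat S)^2\ge g/4$. Passing from signs to bits divides this by $4$, and removing the conditioning divides it by $2$. ∎

## 3 Background and Setup

### 3.1 Conversion Aggregates and Error

A *cell* is a (query, slice) pair, and there are $k$ cells. The objective optimized in [1, Section 4.3] is a weighted sum of the cells' mean squared errors. The weight of cell $j$ is $\pi_j=1/\max\{\tau_j,V_j\}^2$, where $\tau_j$ is a threshold and $V_j$ is the aggregate in the tuning data. We treat the weights as fixed and absorb $\sqrt{\pi_j}$ into coordinate $j$.

A conversion is then a vector $z\in\mathbb R^k_{\ge0}$. An impression is a finite sequence of conversions, and $x_i$ denotes the sum of the conversions of impression $i$. A dataset is a finite list of impressions, and the target is $V=\sum_i x_i$.

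A *workload* is a distribution over datasets. It has *independent impressions* if their number is fixed and their conversion sequences are independent, though not necessarily identically distributed. The error of an estimate $U$ is

$$\mathrm{err}=\big(\mathbb E\|U-V\|^2\big)^{1/2}.$$

Up to normalization and a constant factor, this is the metric $\mathsf{RMSRE}_\tau$ of [1] whenever future aggregates stay within a constant factor of the historical ones.

### 3.2 Summary Reports

We scale the contribution budget to $1$. As in the relaxation used for optimization in [1], we ignore integer rounding, and we take the noise to be continuous.

A mechanism chooses a finite set of keys. Its *encoder* proposes, for each conversion, a nonnegative vector indexed by the keys. The *filter* accepts a proposal if its $1$-norm is at most the impression's remaining budget, and otherwise skips it. The report $W$ is the sum of all accepted contributions plus $\xi$. The *reconstruction* maps $W$ to $U$. It is *affine* if $U=AW+c$ for a fixed matrix $A$ and vector $c$. By (1), $W$ is $\varepsilon$-DP with respect to adding or removing the conversions of one impression.

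Each impression carries an independent random *seed* from a common distribution, which models its identifier.

- A **stateless** encoder computes each proposal from the current conversion, the seed and fresh coins. This is what ARA provides.
- A **stateful** encoder may also use the impression's earlier conversions and earlier coins. We absorb all its coins into the seed.

Mechanisms may depend on the workload in any way, which corresponds to unlimited public historical data.

### 3.3 The Joint Benchmark

**Definition 3.1.** A *joint clipping mechanism* has scales $T\in\mathbb R^k_{>0}$. After seeing all conversions of impression $i$, it chooses any vector $y_i$ with

$$0\le y_i\le x_i,\qquad \sum_j y_{ij}/T_j\le1. \tag{2}$$

It contributes $y_{ij}/T_j$ to key $j$ and outputs $U_j=T_jW_j$.

Let $\ell_i=x_i-y_i$ be the part of impression $i$ that is lost, and let $b=\sum_i\ell_i$. Then

$$\mathrm{err}^2=\mathbb E\|b\|^2+2\|T\|^2/\varepsilon^2. \tag{3}$$

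We write $\mathrm{OPT}$ for the infimum of the error over joint clipping mechanisms. The class allows a separate scale for every cell and any rule for deciding what to drop.

**Definition 3.2.** The *price* of a class $\mathcal M$ is the supremum, over workloads with $0<\mathrm{OPT}<\infty$, of $\inf_{M\in\mathcal M}\mathrm{err}(M)/\mathrm{OPT}$.

## 4 Contribution Budgeting Algorithms

Fix a joint clipping mechanism. Raising each $T_j$ to at least $\|T\|/\sqrt k$ preserves (2) and increases the error by a factor of at most $\sqrt2$. After rescaling the data, we may therefore assume

$$\|T\|=1,\qquad 1/\sqrt{2k}\le T_j\le1. \tag{4}$$

Then $\|y_i\|\le\|y_i\|_1\le1$ and $\langle T,b\rangle\le\|b\|$. Since the $\ell_i$ are nonnegative, also $\sum_i\|\ell_i\|^2\le\|b\|^2$.

By (3), either of the following bounds implies price $O(\rho)$:

- $\mathrm{err}=O(\rho)\,(\|b\|+1/\varepsilon)$ on every fixed dataset;
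- $\mathrm{err}^2=O(\rho^2)\,(\mathbb E\|b\|^2+1)$ on the workload.

Our encoders use only $T$. The vectors $y_i$ appear only in the analysis.

### 4.1 Affine Reconstruction

The mechanisms of this subsection have a parameter $\kappa$. They retain part of each conversion, contribute its $j$th coordinate divided by $\kappa T_j$ to key $j$, and output $U_j=\kappa T_jW_j$. Let $\ell_i'\le x_i$ be the part of impression $i$ that is not retained. On a fixed dataset,

$$\mathrm{err}\le\Big\|\sum_i\ell'_i\Big\|+\sqrt2\,\kappa/\varepsilon. \tag{5}$$

For independent impressions we add the constant $\mathbb E\sum_i\ell_i'$ to the output. The $\ell'_i$ are then independent, so

$$\mathrm{err}^2\le\mathbb E\sum_i\|\ell'_i\|^2+2\kappa^2/\varepsilon^2. \tag{6}$$

**Theorem 4.1.** *Stateless encoders with affine reconstruction have price $O(k^{1/2})$, and $O(k^{1/3})$ for independent impressions.*

*Proof.* Propose each conversion in full, with $\kappa>1$, and leave the rest to the filter. Say that impression $i$ *overflows* if $\sum_jx_{ij}/T_j>\kappa$. Only overflowing impressions have $\ell'_i\ne0$, and for them $\ell_i'\le\ell_i+y_i$.

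By (2), an overflowing impression has $\sum_j\ell_{ij}/T_j\ge\kappa-1$. By (4), the number $h$ of such impressions satisfies

$$(\kappa-1)h\le\sum_jb_j/T_j\le\sqrt{2k}\,\|b\|_1\le\sqrt2\,k\|b\|.$$

For $\kappa=1+\sqrt k$ we get $\|\sum_i\ell_i'\|\le\|b\|+h\le(1+\sqrt{2k})\|b\|$, and (5) gives the first claim.

For $\kappa=1+k^{1/3}$ we get $\sum_i\|\ell'_i\|^2\le2\|b\|^2+2h\le2\|b\|^2+2\sqrt2\,k^{2/3}\|b\|$, and (6) gives the second. ∎

With memory, the encoder can protect cells of one scale against heavy traffic in cells of another.

**Theorem 4.2.** *Stateful encoders with affine reconstruction have price $O(k^{1/4})$, and $O(\log k/\log\log k)$ for independent impressions.*

*Proof.* We partition the cells into groups and give each group a cap. Within a group, the encoder retains what arrives until the cap is reached, taking a fraction of the conversion that reaches it.

*All workloads.* Let $G_c=\{j:2^{-c-1}<T_j\le2^{-c}\}$ for $0\le c\le\lfloor\log_2\sqrt{2k}\rfloor$. By (4), these groups cover all cells and $|G_c|\le4^{c+1}$. Cap the $1$-norm retained in $G_c$ at $2^{-c}+k^{-1/4}$. The budget is respected with

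$$\kappa=\sum_c2^{c+1}\big(2^{-c}+k^{-1/4}\big)=O(k^{1/4}).$$

Let $b^c$ be the restriction of $b$ to $G_c$. Each $y_i$ has $1$-norm at most $2^{-c}$ on $G_c$. An impression that exceeds the cap therefore adds at least $k^{-1/4}$ to $\|b^c\|_1$. The number of such impressions is

$$h_c\le k^{1/4}\|b^c\|_1\le k^{1/4}\,2^{c+1}\|b^c\|.$$

The restriction of $\sum_i\ell_i'$ to $G_c$ thus has norm at most $\|b^c\|+2^{-c}h_c\le(1+2k^{1/4})\|b^c\|$. Sum the squares over $c$ and apply (5).

*Independent impressions.* Let $k$ be large, put $\lambda=\sqrt{\ln k}$, and use the groups $\{j:\lambda^{-c-1}<T_j\le\lambda^{-c}\}$. Let $\kappa=O(\log k/\log\log k)$ be the number of nonempty groups. In each group $G$, cap the retained value of $\sum_{j\in G}x_{ij}/T_j$ at $1$. Then

$$\sum_{j\in G}\ell'_{ij}/T_j=\Big(\sum_{j\in G}x_{ij}/T_j-1\Big)_+\le\sum_{j\in G}\ell_{ij}/T_j .$$

The values $T_j^2$ within a group differ by a factor of at most $\lambda^2$, so $\langle T,\ell'_i\rangle\le\lambda^2\langle T,\ell_i\rangle$.

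Next, multiply $\ell'_{ij}\le\ell_{ij}+T_j$ by $\ell'_{ij}$ and apply the AM–GM inequality. This gives $(\ell'_{ij})^2\le\ell_{ij}^2+2T_j\ell'_{ij}$. Hence $\sum_i\|\ell_i'\|^2\le\|b\|^2+2\lambda^2\|b\|$, and (6) completes the proof. ∎

### 4.2 Nonlinear Reconstruction

The next mechanism divides each impression into phases. Later phases accept more mass in exchange for more noise. Few impressions can reach a late phase unless the benchmark's loss $b$ is large. Late phases can therefore be denoised by thresholding.

Let $L=\lceil\log_2(2k)\rceil$, $\kappa=2(L+1)$ and $\gamma=2\ln(2k)$. For $0\le r\le L$ define

$$t_r=2^{r-L},\qquad S_{r,j}=\max\{T_j,\ t_r/T_j\},\qquad\theta_{r,j}=\gamma\kappa S_{r,j}/\varepsilon .$$

Call $(r,j)$ *coarse* if $t_r>T_j^2$. By (4), this requires $r\ge1$. There is one key for each cell $j$ and one for each coarse pair $(r,j)$.

> **Algorithm 1: PhasedContribution**
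>
> **State:** a number $B$, initially $0$ for each impression.
> **Input:** a conversion $z$.
>
> While $z\ne0$ and $B<\kappa$:
> 1. Set $r\gets\lfloor B/2\rfloor$, $\ a\gets\sum_jz_j/S_{r,j}$, and $\phi\gets\min\{1,(2r+2-B)/a\}$.
> 2. For each $j$, add $\phi z_j/(\kappa S_{r,j})$ to key $(r,j)$ if that pair is coarse, and to key $j$ otherwise.
> 3. Set $B\gets B+\phi a$ and $z\gets(1-\phi)z$.

> **Algorithm 2: ThresholdedReconstruction**
>
> For each cell $j$, output
> $$U_j=\kappa T_jW_j+\sum_{r:\,(r,j)\text{ coarse}}\big(\kappa S_{r,j}W_{r,j}-\theta_{r,j}\big)_+ .$$

The state $B/\kappa$ equals the budget spent so far, and the filter never rejects a proposal.

**Theorem 4.3.** *Assume (4). For every dataset and all vectors $y_i$ satisfying (2), Algorithms 1 and 2 achieve*

$$\mathrm{err}\le2\|b\|+4\sqrt{\gamma\kappa\|b\|/\varepsilon}+3\sqrt2\,\kappa/\varepsilon .$$

*In particular, stateful encoders have price $O(\log k)$.*

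*Proof.* Let $x_i^r$ be the part of impression $i$ processed in phase $r$, and let $x_i^{L+1}$ be the part that is discarded. Split $x_i^r=y_i^r+\ell_i^r$ proportionally in each coordinate, so that $\sum_ry_i^r=y_i$ and $\sum_r\ell_i^r=\ell_i$. Put $X_r=\sum_ix_i^r$ and $Y_r=\sum_iy_i^r$.

*Counting late impressions.* Let $h_r$ be the number of impressions that complete phase $r$. Such an impression has $\sum_jx^r_{ij}/S_{r,j}=2$. Its benchmark part satisfies $\sum_jy^r_{ij}/S_{r,j}\le1$ by (2). Hence

$$1\le\sum_j\ell^r_{ij}/S_{r,j}\le\langle T,\ell_i^r\rangle/t_r .$$

Summing over phases and impressions gives

$$\sum_{r=0}^Lt_rh_r\le\langle T,b\rangle\le\|b\|. \tag{7}$$

Only impressions that complete phase $r-1$ contribute to $Y_r$. Since $t_L=1$, it follows that

$$\|Y_{L+1}\|\le h_L\le\|b\|,\qquad\sum_jY_{r,j}/T_j\le h_{r-1}\quad(1\le r\le L). \tag{8}$$

*Noise term.* For a coarse pair, $\kappa S_{r,j}W_{r,j}=X_{r,j}+\nu_{r,j}$, where $\nu_{r,j}$ is Laplace of scale $\kappa S_{r,j}/\varepsilon$. For $X,\theta\ge0$ and real $\nu$ we have

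$$|(X+\nu-\theta)_+-X|\le\min\{X,2\theta\}+(|\nu|-\theta)_+ .$$

This is immediate when $|\nu|\le\theta$, and it extends to all $\nu$ because the left side is $1$-Lipschitz in $\nu$.

The $L^2$ norm of $(|\nu_{r,j}|-\theta_{r,j})_+$ is

$$\sqrt2\,e^{-\gamma/2}\,\frac{\kappa S_{r,j}}{\varepsilon}=\frac{\sqrt2\,\kappa\,t_r}{2kT_j\,\varepsilon}\le\frac{\sqrt2\,\kappa\,t_rT_j}{\varepsilon}.$$

Key $j$ adds noise of $L^2$ norm $\sqrt2\kappa T_j/\varepsilon$, and $\sum_rt_r\le2$. Therefore

$$|U_j-V_j|\le R_j+b_j+Y_{L+1,j}+\sum_{r:\,(r,j)\text{ coarse}}\mu_{r,j}, \tag{9}$$

where $\mu_{r,j}=\min\{Y_{r,j},2\theta_{r,j}\}$ and $R_j$ has $L^2$ norm at most $3\sqrt2\kappa T_j/\varepsilon$.

*Thresholding term.* On coarse pairs, $\theta_{r,j}=\gamma\kappa t_r/(\varepsilon T_j)$ doubles with $r$. With all sums over coarse pairs,

$$\Big(\sum_r\mu_{r,j}\Big)^2\le2\sum_r\mu_{r,j}\sum_{r'\le r}\mu_{r',j}\le8\sum_rY_{r,j}\theta_{r,j}.$$

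By (8) and (7), the sum of this over $j$ is at most

$$\frac{8\gamma\kappa}{\varepsilon}\sum_{r=1}^Lt_rh_{r-1}\le\frac{16\gamma\kappa\|b\|}{\varepsilon}.$$

The triangle inequality in (9) now gives the stated bound. That bound is $O(\log k)(\|b\|+1/\varepsilon)$ by the AM–GM inequality. ∎

**Remark 4.4.** If slices depend only on impression features, each impression touches a single slice. The mechanisms can then be run separately on each slice, and the squared errors add. The upper bounds hold with $k$ replaced by the number of queries. In the experimental setting of [1], which has at most three queries, the price is $O(1)$.

## 5 Lower Bounds

We take $k$ sufficiently large in terms of $\varepsilon$. Cells unused by a construction stay empty, and the benchmark's scales for them tend to zero. Except in Theorem 5.2, the only property of the noise that we use against a mechanism is (1). Discrete Laplace noise also satisfies it, for shifts on its grid.

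### 5.1 Stateless Encoders

To be accurate on short impressions, a stateless encoder must make contributions that are neither too small nor too large. We show that such contributions then use up almost the entire budget of a long impression.

**Theorem 5.1.** *Stateless encoders with arbitrary reconstruction have price $\Omega(k^{1/2})$, and $\Omega(k^{1/3})$ for independent impressions.*

*Proof.* Let $\bar\varepsilon=\max\{1,\varepsilon\}$. We use two versions of one workload.

| Version | $s$ | $N$ | $h$ |
|---|---|---|---|
| correlated | $\lfloor(k-1)^{1/2}\rfloor$ | $s^2$ | $\lfloor s/(14\bar\varepsilon)\rfloor$ |
| independent | $\lfloor(k-1)^{1/3}\rfloor$ | $s^3$ | $s^2$ |

There are $N$ ordinary cells and a special cell $0$. Put

$$v=s\sqrt N,\qquad\delta=9/s^2,\qquad g=\lfloor(\varepsilon\delta)^{-2}\rfloor .$$

The impressions are of two kinds.

- *Short impressions.* For each ordinary cell $j$ and each $t\in[s]$, there are $8gs^3$ impressions. Each has $t-1$ copies of $e_j$, followed by one more copy if its own independent fair bit is $1$.
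- *Long impressions.* There are $h$ of these. Each begins with $s$ blocks, and each block consists of $s$ copies of $e_J$ for a fresh uniform ordinary cell $J$. The impression then ends with the special conversion $ve_0$ if a fair bit is $1$. In the correlated version all long impressions share this bit. In the independent version each has its own.

*The benchmark.* Take $T_j=s$ for ordinary cells and $T_0=v$. Keep the special conversion if there is one, and otherwise keep the first $s$ conversions. Short impressions lose nothing. For ordinary $j$, the loss $b_j$ is at most $s$ times a binomial of mean $hs/N\le1$. By (3),

$$\mathrm{OPT}^2\le(2+4/\varepsilon^2)Ns^2 .$$

It remains to show that every stateless mechanism has $\mathrm{err}^2=\Omega(Ns^4)$.

Consider a *test run* that feeds $s$ copies of $e_j$ to a fresh impression. Let $a_{j,t}$ be the $1$-norm of the $t$th accepted contribution, taken to be zero if the $t$th proposal is rejected. Call $j$ *weak* if $\Pr[a_{j,t}<\delta]>s^{-3}$ for some $t\in[s]$.

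*Case 1: at least $N/2$ cells are weak.* Fix a weak cell $j$ and a corresponding $t$. For each short impression of type $(j,t)$, let $u_i$ be the accepted contribution that its optional conversion would make.

The number of indices with $\|u_i\|_1<\delta$ is binomial with mean at least $8g$. By Chebyshev's inequality, it is at least $g$ with probability at least $1/2$. Apply Lemma 2.2, with all randomness other than $\xi$ and the bits of these impressions as side information. It gives $\mathbb E(U_j-V_j)^2\ge g/32$. Thus $\mathrm{err}^2\ge Ng/64=\Omega(Ns^4)$.

*Case 2: fewer than $N/2$ cells are weak.* Let $\rho_i$ be the budget remaining after the ordinary conversions of long impression $i$. We claim that

$$\Pr[\rho_i\ge2/s]\le5/s. \tag{10}$$

Consider a block whose cell is not weak. Because the encoder is stateless, the proposals in this block have the same joint law as those in the test run. With probability at least $1-s^{-2}$, all proposals in the test run are accepted and have norm at least $\delta$. Their norms then sum to at most $1$, so at least $s/2$ of them have norm in $[\delta,2/s]$. By a union bound, this last property holds for all non-weak blocks except with probability $1/s$.

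By Chebyshev's inequality, at least $s/4$ blocks are non-weak except with probability $4/s$. Outside these two failure events, the proposals with norm in $[\delta,2/s]$ have total norm at least $(s/4)(s/2)\delta=9/8$. One of them must be rejected, and from then on the remaining budget is below $2/s$. This proves (10).

Let $u_i$ be the accepted contribution that the special conversion would make, so $\|u_i\|_1\le\rho_i$.

In the correlated version, (10) gives $\mathbb E\|\sum_iu_i\|_1\le7h/s\le1/(2\varepsilon)$. Lemma 2.1 yields $\mathrm{err}^2\ge(hv)^2/16=\Omega(Ns^4)$.

In the independent version, (10) and Markov's inequality show that, with probability at least $1/2$, at least $h/2$ indices have $\|u_i\|_1<2/s$. Apply Lemma 2.2 with $g'=\lfloor s^2/(4\bar\varepsilon^2)\rfloor\le h/2$ in place of $g$. It yields $\mathrm{err}^2\ge v^2g'/32=\Omega(Ns^4)$. ∎

### 5.2 Stateful Encoders

A stateful encoder cannot tell which conversion will be the last. A *$(t,j)$-impression* consists of a prefix of $t-1$ independent uniform basis vectors, followed by $e_j$. Let $u_t(j)$ be the accepted contribution of its last conversion, and define

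$$a_t=\frac1k\sum_j\mathbb E\|u_t(j)\|_1 .$$

Then $a_t$ is the expected budget spent at step $t$ of a single sequence of uniform basis vectors. Hence

$$\sum_ta_t\le1. \tag{11}$$

The next two workloads draw $t$ and then consist of at most $k/t$ such impressions, with independent prefixes. The benchmark takes all $T_j=1$ and keeps the last conversion. Given $t$, each $b_j$ is binomial with mean at most $1$, so

$$\mathrm{OPT}^2\le(2+2/\varepsilon^2)k. \tag{12}$$

**Theorem 5.2.** *Stateful encoders with affine reconstruction have price $\Omega(k^{1/4})$.*

*Proof.* Let $M=\lfloor k^{1/4}\rfloor$ and $n=\lfloor k/M\rfloor$. Draw $t\in[M]$ and $J\in[k]$ uniformly and independently. The dataset consists of $n$ impressions of type $(t,J)$.

By (11), at least half the values of $t$ have $a_t\le2/M$. Condition on such a value. At least $k/2$ cells are then *cheap*, meaning that $\mathbb E\|u_t(j)\|_1\le4/M$. Fix a cheap cell $j$, and let $A_j$ be row $j$ of the reconstruction matrix.

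If $\|A_j\|\ge M/16$, the noise alone gives $\mathbb E(U_j-V_j)^2\ge M^2/(128\varepsilon^2)$.

Otherwise $|\langle A_j,\mathbb Eu_t(j')\rangle|\le1/4$ for every cheap $j'$. The prefixes do not depend on $J$, so for some constant $c'$,

$$\mu(j'):=\mathbb E[U_j-V_j\mid J=j']=c'+n\big(\langle A_j,\mathbb Eu_t(j')\rangle-\mathbf 1[j'=j]\big).$$

For any cheap $j'\ne j$ we have $\mu(j')-\mu(j)\ge n/2$. Therefore

$$\mathbb E(U_j-V_j)^2\ge\frac{\mu(j)^2+\mu(j')^2}{k}\ge\frac{n^2}{8k}.$$

In both cases the cell contributes $\Omega(\sqrt k)$. Hence $\mathrm{err}^2=\Omega(k^{3/2})$, and (12) completes the proof. ∎

**Theorem 5.3.** *Stateful encoders with arbitrary reconstruction have price $\Omega(\log k)$.*

*Proof.* By leaving cells unused, we may assume $k=64^p$. Let $\lambda$ be the largest power of two not exceeding $p^2/(16\varepsilon)$. For large $p$ we have $1\le\lambda\le4^p$.

*The workload.* Draw $t\in\{2^p+1,\dots,4^p\}$ with probability $1/(tH)$, where the normalizing constant satisfies $H\ge p/2$. Let $\hat t$ be the power of two in $[t,2t)$, and put $\theta=\lambda\hat t$.

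Partition the cells into blocks of size $\lambda\hat t^{\,2}$. This size is a power of two between $4^p$ and $k$. In each block, independently choose a uniform *target* $J$ and create $\theta$ impressions of type $(t,J)$. There are $k/\hat t$ impressions in total, so (12) applies.

*A typical target receives little budget.* Choose a block uniformly, so that its target $J$ is uniform in $[k]$ given $t$. Let $Q$ be the total accepted contribution of the last conversions of its $\theta$ impressions. By (11),

$$\mathbb E\|Q\|_1\le\sum_t\frac{2\lambda t\,a_t}{tH}\le\frac{4\lambda}{p}\le\frac p{4\varepsilon}.$$

Thus $\Pr[\varepsilon\|Q\|_1>p]\le1/4$.

*The target cannot be located.* Let $F_j$ count the prefix conversions in cell $j$, over all impressions. Let $\hat J$ maximize $U_j-F_j$ within the chosen block. Condition on $t$, the block, all seeds and prefixes, and the other targets.

Now $J$ is uniform in its block, and $W=w+Q(J)+\xi$ for a fixed vector $w$ and a fixed function $Q$. The sets $E_j$ of reports leading to $\hat J=j$ are disjoint. By (1),

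$$\Pr[\hat J=J,\ \varepsilon\|Q\|_1\le p]\le4^{-p}\sum_je^p\Pr[w+\xi\in E_j]\le(e/4)^p\le1/4 .$$

Removing the conditioning, we get $\Pr[\hat J\ne J]\ge1/2$.

*The resulting error.* On the block, $V-F=\theta e_J$. If $\hat J\ne J$, the squared errors in cells $J$ and $\hat J$ therefore sum to at least $\theta^2/2$. For every $t$, the number of blocks times $\theta^2$ equals $k\lambda$. Hence $\mathrm{err}^2\ge k\lambda/4=\Omega(k\log^2k)$, and (12) completes the proof. ∎

**Theorem 5.4.** *For independent impressions, stateful encoders with arbitrary reconstruction have price $\Omega(\log k/\log\log k)$.*

*Proof.* For a large integer $L$, let $g=\lfloor(L/(4\varepsilon))^2\rfloor$ and $\lambda=4g$. Arrange the cells in levels $r=1,\dots,L$, where level $r$ has $k_r=\lambda^{L-r}$ cells. This uses at most $\lambda^L$ cells, so we can take $L=\Omega(\log k/\log\log k)$. A conversion in cell $j$ of level $r$ is the vector $k_r^{-1/2}e_j$.

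For each cell $j$ of level $r$, create $2g$ independent impressions. Each converts in a uniform cell of levels $1,\dots,r-1$, in that order. It then converts in $j$ if its own fair bit is $1$.

The benchmark uses scale $k_r^{-1/2}$ on level $r$ and keeps the last conversion. The number of conversions lost in a cell of level $r$ is at most a binomial of mean

$$2g\sum_{r'>r}k_{r'}/k_r\le\frac{2g}{\lambda-1}\le1 .$$

By (3), $\mathrm{OPT}^2\le(2+2/\varepsilon^2)L$.

Give each cell of level $r$ weight $1/k_r$, for a total weight of $L$. Let $u(j)$ be the accepted contribution that the optional conversion in cell $j$ would make. The weighted sum of $\mathbb E\|u(j)\|_1$ is the expected budget spent by an impression that visits a uniform cell of every level. It is therefore at most $1$. So cells of total weight at least $L/2$ satisfy $\mathbb E\|u(j)\|_1\le2/L$.

For such a cell, each of its $2g$ impressions independently has $\|u(j)\|_1\le4/L\le1/(\varepsilon\sqrt g)$ with probability at least $1/2$. At least $g$ of them do so with probability at least $1/2$. Lemma 2.2 gives $\mathbb E(U_j-V_j)^2\ge g/(32k_r)$. Summing, $\mathrm{err}^2\ge Lg/64=\Omega(L^3)$. ∎

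Theorems 4.1–4.3 and 5.1–5.4 together prove Theorem 1.1.

### 5.3 The Choice of Metric and Benchmark

The lower bounds also hold for $\mathsf{RMSRE}_\tau$ itself, using only count queries. In each construction, all conversions in cell $j$ have one size $v_j\le T_j$, and the datasets have bounded size. Add $\lceil K/v_j\rceil$ fixed single-conversion impressions to each used cell $j$, where $K$ is very large. The relative error of the count in that cell is then $(1+o(1))/K$ times the error we have analyzed. The benchmark keeps the added impressions in full. Their contributions are independent of all other randomness, so the proofs are unchanged.

Finally, we show that the price would be infinite if the benchmark allowed arbitrary joint encodings and reconstructions.

**Proposition 5.5.** *For $k=1$ and fixed $\varepsilon$, there is a sequence of workloads on which the error of the best stateful mechanism tends to infinity, while the error of an unrestricted joint mechanism tends to zero.*

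*Proof.* Draw $t\in[M]$ uniformly and a fair bit $\beta$. Each of $n=\lfloor M/(2\varepsilon)\rfloor$ impressions has $2t-1+\beta$ unit conversions. On average over $t$, a stateful encoder spends at most $1/M$ on conversion number $2t$. Lemma 2.1 gives $\mathrm{err}\ge n/4$.

A joint encoder can put its whole budget on one of $2M$ keys, indexed by the number of conversions. Output $n$ times the index of the largest reported value. This is exact unless some noise coordinate has magnitude at least $n/2$. Hence $\mathrm{err}^2\le(2Mn)^2\cdot2Me^{-\varepsilon n/2}$, which tends to zero as $M\to\infty$. ∎

## 6 Related Work

The closest work is that of Aksu et al. [1], from which we take the model, the objective and the question. They optimize within a parametrized family of stateless encoders and do not compare it with stateful or joint ones. Dawson et al. [5] allocate the ARA budget across a hierarchy of slices. We know of no earlier bounds on the prices in Theorem 1.1.

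Amin et al. [2] analyze the bias–variance trade-off of contribution bounding. Liu et al. [10] compete with the best contribution bound for user-level histograms, and they also use thresholding and bias correction. In these works a user's data is available in full when it is clipped, and the difficulty lies in choosing the bound. Here the scales are given, and the difficulty is that conversions arrive one at a time.

Delaney et al. [6] characterize which combinations of attribution rule and bounding scope preserve DP. Tholoniat et al. [11] design on-device privacy budgeting. Ghazi et al. [8] prove privacy guarantees for ARA and for the Private Aggregation API, in which shared storage already permits stateful encoders.

Several of our tools are standard. Geometric grouping comes from online admission control [3], and changing the terms of acceptance as a budget is spent is familiar from online knapsack [12]. Algorithm 2 uses soft thresholding [7]. Theorem 5.3 uses a packing argument in the style of [9], and Lemma 2.2 is a correlation argument of the kind used in fingerprinting lower bounds [4].

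## 7 Conclusion and Future Directions

For fixed $\varepsilon$, we determined up to constants how much accuracy on-device encoding can lose against joint clipping. No tuning of a stateless mechanism avoids a worst-case loss polynomial in the number of aggregates. Letting the encoder read the spent budget, and thresholding the report, reduces that loss to a logarithmic factor, which is optimal.

Our algorithms take the benchmark's scales as input. We have not studied how to compute those scales, or how much historical data is needed to learn them and the bias correction. We have also not determined the dependence of the prices on $\varepsilon$, or the effect of integer rounding and of limits on the number of keys per conversion. Finally, our bounds are worst-case. Measuring the gap on real logs that are sliced by conversion features would show how much of it arises in practice.
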